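# Worst-Case Rates of Implicit Relaxed Gradient Projection and Extragradient Methods with Unbounded Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the implicit relaxed methods of Ceng, Ansari, and Wen can minimize a convex functional with $L$-Lipschitz gradient when the step sizes may be arbitrarily large. For the method without the extragradient correction, we construct predetermined step sizes that give error $O(N^{-p})$ after $N$ steps, where $p=\log_2(1+\sqrt2)$. The relaxation parameters are arbitrary, and the functional has to be defined, convex, and smooth only on the feasible set. For the unregularized extragradient method, with the same step size in both lines and implicit weights at most $1/L$, no step size rule improves the worst-case order $1/N$. More precisely, for every nonincreasing summable sequence there is one functional on $\ell^2$ on which every choice of parameters has errors bounded below by a multiple of that sequence. Finally, we use the accelerated steps to approximate a minimizer that is also a fixed point of a uniformly continuous asymptotically strict pseudocontractive mapping in the intermediate sense. If such a point exists and the errors of the powers used are summable, we obtain weak convergence, and strong convergence after regularization.

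## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\to\mathbb R$ be convex and continuously Fréchet differentiable. Suppose that the problem

$$\min_{x\in C}f(x)\tag{1}$$

has a nonempty solution set $\Gamma$, and write $f_*$ for its optimal value. If $\nabla f$ is $L$-Lipschitz on $C$, then both the gradient projection algorithm and Korpelevich's extragradient method [1] have error $O(1/N)$ after $N$ small steps of constant size. In 2013, Ceng, Ansari, and Wen [2] built algorithms from the following implicit versions of these methods.

**Definition 1.** Let $\lambda\ge0$ and $\mu\in[0,1]$. A *relaxed step* of size $\lambda$ takes $x\in C$ to the point $y\in C$ satisfying

$$y=P_C\big(x-\lambda\mu\nabla f(x)-\lambda(1-\mu)\nabla f(y)\big).\tag{2}$$

The *implicit relaxed gradient projection method* obtains $x_{n+1}$ from $x_n$ by a relaxed step with parameters $\lambda_n,\mu_n$.

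**Definition 2.** The *implicit relaxed extragradient method* is

$$\begin{aligned}
y_n&=P_C\big(x_n-\lambda_n\mu_n\nabla f(x_n)-\lambda_n(1-\mu_n)\nabla f(y_n)\big),\\
x_{n+1}&=P_C\big(x_n-\lambda_n\nabla f(y_n)-\lambda_n(1-\mu_n)\nabla f(x_{n+1})\big).
\end{aligned}\tag{3}$$

For $\mu_n\equiv1$ these are the two classical methods. In [2], scheme (3) is combined with regularization, a viscosity term, and the powers of a mapping from the following class of Sahu, Xu, and Yao [3].

**Definition 3.** A mapping $S:C\to C$ is *asymptotically $\kappa$-strict pseudocontractive in the intermediate sense*, where $0\le\kappa<1$, if there are nonnegative sequences $\gamma_l\to0$ and $c_l\to0$ such that, for all $x,y\in C$ and $l\ge1$,

$$\|S^lx-S^ly\|^2\le(1+\gamma_l)\|x-y\|^2+\kappa\|(x-S^lx)-(y-S^ly)\|^2+c_l.\tag{4}$$

The theorems of [2] give convergence to a point of $\operatorname{Fix}(S)\cap\Gamma$, without a rate, under conditions that include $\lambda_n<1/L$ and $\mu_n\to1$. However, the contraction argument that solves the implicit equations [2, Remark 19] needs only $\lambda_n(1-\mu_n)L<1$ in the unregularized case. This leaves room for unbounded $\lambda_n$. We ask whether such steps can make the methods faster.

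For explicit gradient descent they can. Put

$$\rho=1+\sqrt2,\qquad p=\log_2\rho=1.2715\ldots$$

Altschuler and Parrilo [4] obtained the rate $O(N^{-p})$ with their silver step sizes; see also the concurrent work [5] and the composition rules in [6, 7]. Bok and Altschuler [8] extended this rate to projected and proximal gradient methods, and Wang et al. [9] extended it to the relaxed proximal point algorithm. Among predetermined step sizes for gradient descent, Ye and Liu [10] showed that the exponent is optimal, and Jeong and Hong [11] showed that the order is optimal. Adaptive or random step sizes do slightly better [12].

The results for gradient methods in [4–8] concern functionals that are convex and smooth on the whole space. Their proofs use the inequality

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{5}$$

Drori [13] showed that (5) can fail for a functional given on a proper convex subset. Enlarging $L$ by a universal factor does not repair it (Remark 10). Thus those results do not cover problem (1) as posed in [2].

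The aim of this paper is to answer the question for both methods. Theorem 9 gives the rate $O(N^{-p})$ for the method of Definition 1, with arbitrary $\mu_n$ and no assumption outside $C$. Theorem 11 shows that the second line of (3) removes the possibility of acceleration. As long as $\lambda_n(1-\mu_n)L\le1$, a constant step is optimal in the worst case up to an absolute factor, even against rules that know $f$ completely. Theorems 13 and 14 then give weakly and strongly convergent methods for finding a point of $\operatorname{Fix}(S)\cap\Gamma$, with the accelerated rate for the objective values at the outer iterates.

## 2. Preliminaries

We keep the assumptions on $C$ and $f$ made in (1). Lipschitz continuity of $\nabla f$ is assumed only where stated. Let $N_C(x)=\{v:\langle v,z-x\rangle\le0\text{ for all }z\in C\}$, and define the *slope*

$$s(x)=\operatorname{dist}\big(0,\nabla f(x)+N_C(x)\big).$$

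For $x,z\in C$, convexity gives

$$f(z)-f(x)\ge\langle\nabla f(x),z-x\rangle\ge-s(x)\|z-x\|.\tag{6}$$

We call $a=\lambda\mu$ and $b=\lambda(1-\mu)$ the *explicit* and *implicit weights* of a relaxed step. Equation (2) is the optimality condition for minimizing $bf(y)+\frac12\|y-x+a\nabla f(x)\|^2$ over $C$, so it has exactly one solution. The same applies to both equations in (3).

**Definition 4.** Let $T>0$ and $0\le\delta\le1$. A pair $(u,w)\in C\times C$ has *type* $(T,\delta)$ if

$$\|u-z\|^2-\|w-z\|^2\ge2T\big(f(w)-f(z)\big)+(1-\delta)T^2s(w)^2\qquad\forall z\in C.\tag{7}$$

We call $\delta$ the *defect*. Increasing $\delta$ weakens the condition.

**Lemma 5.** *Let $y$ be obtained from $x$ by a relaxed step of size $\lambda$ and explicit weight $a$.*

(a) *For every $z\in C$,*
$$\|x-z\|^2-\|y-z\|^2\ge2\lambda\big(f(x)-f(z)\big)-\lambda^2s(x)^2.$$

(b) *If $\lambda>0$ and $a=0$, then $(x,y)$ has type $(\lambda,0)$.*

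(c) *If $\lambda>0$, $\nabla f$ is $L$-Lipschitz on $C$, and $aL\le1/2$, then $(x,y)$ has type $\big(\lambda,(aL/(1-aL))^2\big)$.*

*Proof.* Put $b=\lambda-a$, $d=y-x$, and $\Delta=\nabla f(y)-\nabla f(x)$. The vector $\nu=-d-a\nabla f(x)-b\nabla f(y)$ lies in $N_C(y)$. Therefore

$$\begin{aligned}
\|x-z\|^2-\|y-z\|^2&\ge\|d\|^2+2a\langle\nabla f(x),y-z\rangle+2b\langle\nabla f(y),y-z\rangle\\
&\ge\|d\|^2+2a\langle\nabla f(x),d\rangle+2a\big(f(x)-f(z)\big)+2b\big(f(y)-f(z)\big).
\end{aligned}\tag{8}$$

By (6), the last expression is at least $2\lambda(f(x)-f(z))+\|d\|^2-2\lambda s(x)\|d\|$. This proves (a).

Using $f(x)\ge f(y)-\langle\nabla f(y),d\rangle$ instead, we bound the same expression below by

$$2\lambda\big(f(y)-f(z)\big)+\|d-a\Delta\|^2-a^2\|\Delta\|^2.$$

Since $\lambda\nabla f(y)+\nu=a\Delta-d$, we have $\|d-a\Delta\|\ge\lambda s(y)$. This proves (b). For (c), use also

$$a\|\Delta\|\le aL\|d\|\le\frac{aL}{1-aL}\|d-a\Delta\|.\qquad\square$$

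The next lemma joins two runs by one long step. It follows the recursive gluing idea of [4], and (7) is modeled on the inequalities used to compose schedules in [6, 7]. The version below uses convexity alone and keeps track of the defects.

**Lemma 6.** *Suppose that $(u,x)$ has type $(A,\delta)$, that $y$ is obtained from $x$ by a relaxed step of size $\lambda\ge0$, and that $(y,w)$ has type $(B,\delta')$. Put $T=A+\lambda+B$. If*

$$\lambda T\le(1-\delta)AB,\tag{9}$$

*then $(u,w)$ has type $(T,\delta'')$ for some $\delta''\le\delta'+\delta A^2/T^2$.*

*Proof.* Condition (9) implies $\lambda<B$. Put

$$e=f(x)-f(w),\quad d=\|x-w\|,\quad g=s(x),\quad\Sigma=(1-\delta')B^2s(w)^2.$$

Adding Lemma 5(a) to inequality (7) for $(y,w)$ gives

$$\|x-z\|^2-\|w-z\|^2\ge2(B+\lambda)\big(f(w)-f(z)\big)+2\lambda e+\Sigma-\lambda^2g^2.\tag{10}$$

The choices $z=w$ and $z=x$ yield

$$\Sigma-\lambda^2g^2\le d^2-2\lambda e,\qquad\Sigma-\lambda^2g^2\le2Be-d^2.\tag{11}$$

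Their sum shows that $e\ge(\Sigma-\lambda^2g^2)/(B-\lambda)$. Next multiply them by $\lambda$ and $B$, respectively, and add. Since $e\le gd$ by (6),

$$(B+\lambda)(\Sigma-\lambda^2g^2)\le(B-\lambda)\big(2(B+\lambda)gd-d^2\big)\le(B-\lambda)(B+\lambda)^2g^2.$$

Hence $g^2\ge\Sigma/B^2$.

Now set

$$r=1+\frac{2(A+\lambda)}{B-\lambda}=\frac{T^2-A^2}{B^2-\lambda^2}.$$

Add inequality (7) for $(u,x)$ to (10), and use the lower bound on $e$:

$$\begin{aligned}
\|u-z\|^2-\|w-z\|^2-2T\big(f(w)-f(z)\big)&\ge(1-\delta)A^2g^2+2(A+\lambda)e+\Sigma-\lambda^2g^2\\
&\ge\big((1-\delta)A^2-r\lambda^2\big)g^2+r\Sigma.
\end{aligned}$$

The coefficient of $g^2$ is nonnegative, because (9) gives

$$\lambda^2(T^2-A^2)\le(1-\delta)A^2B^2-\lambda^2A^2\le(1-\delta)A^2(B^2-\lambda^2).$$

We may therefore replace $g^2$ by $\Sigma/B^2$. The resulting lower bound is $(1-\delta')(T^2-\delta A^2)s(w)^2$, so we can take $\delta''=1-(1-\delta')(1-\delta A^2/T^2)$. $\square$

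The remaining two lemmas are known. They are used only in Sections 5 and 6.

**Lemma 7** (see [3, Propositions 3.1 and 3.2]). *Let $S$ be continuous and as in Definition 3. Then $\operatorname{Fix}(S)$ is closed and convex. If $t_n\in C$, $t_n\rightharpoonup w$, and $\limsup_l\limsup_n\|t_n-S^lt_n\|=0$, then $Sw=w$.*

**Lemma 8.** *Let $A_n,d_n,\zeta_n\ge0$ and $\sum\zeta_n<\infty$.*

(a) *If $A_{n+1}\le(1+\zeta_n)A_n+\zeta_n-d_n$, then $\lim A_n$ exists and $\sum d_n<\infty$.*

(b) *If $A_{n+1}\le(1-\sigma_n)A_n+\sigma_nB_n+\zeta_n$, where $\sigma_n\in[0,1]$, $\sum\sigma_n=\infty$, and $\limsup B_n\le0$, then $A_n\to0$.*

Part (a) follows from [2, Lemma 15] and summation. Part (b) is due to Xu [14].

## 3. Acceleration Theorem

This section concerns the method of Definition 1. When $\mu_n=1$, a step costs one gradient and one projection.

**Theorem 9.** *Let $x_1\in C$ and $\operatorname{dist}(x_1,\Gamma)\le R$.*

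(a) *For every $N\ge1$ and $L>0$ there are positive step sizes $\lambda_1,\dots,\lambda_N$, depending only on $N$ and $L$, with the following property. If $\nabla f$ is $L$-Lipschitz on $C$, then for all $\mu_1,\dots,\mu_N\in[0,1]$,*

$$f(x_{N+1})-f_*\le\frac{KLR^2}{N^p},\tag{12}$$

*where $K$ is an absolute constant.*

(b) *Let $h>0$, $k\ge0$, and $N=2^{k+1}-1$. For odd $n$, take $\lambda_n=h$ and $\mu_n=0$. If $n$ is an odd multiple of $2^j$ with $j\ge1$, take $\lambda_n=h\rho^{j-2}$ and any $\mu_n\in[0,1]$. Then, without a Lipschitz assumption,*

$$f(x_{N+1})-f_*\le\frac{R^2}{4h\rho^k},\tag{13}$$

*and this bound is attained.*

By [11], the order in (12) cannot be improved by predetermined step sizes when $\mu_n\equiv1$, even for unconstrained problems. If $C=H$ and the even steps are explicit, part (b) reduces to the relaxed proximal point method studied in [9].

**Remark 10.** Part (a) cannot be deduced from [8] by extending $f$. For $0<\varepsilon<1$, consider

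$$f(t,v)=\tfrac12v^2-\varepsilon(v+\varepsilon)\log t\qquad\text{on }C=[\sqrt\varepsilon,1]\times[0,1].$$

The Hessian has determinant $\varepsilon v/t^2\ge0$ and trace in $[1,3]$. Thus $f$ is convex and $\nabla f$ is $3$-Lipschitz on $C$. Put $x=(\sqrt\varepsilon,0)$, $y=(1,0)$, and $\ell=\frac12\log(1/\varepsilon)$. Then

$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\varepsilon^2\ell,\qquad\|\nabla f(x)-\nabla f(y)\|\ge\varepsilon\ell.$$

By (5), the gradient of any differentiable convex extension to $\mathbb R^2$ has Lipschitz constant at least $\ell/2$. This is unbounded as $\varepsilon\to0$.

*Proof of Theorem 9.* We say that a finite list of steps has type $(T,\delta)$ if its initial and final points always form a pair of that type. Short explicit steps may have positive defect, and Lemma 6 lets these defects accumulate. We control them by subdividing the short steps by different amounts in different positions. The main point is that this multiplies the total number of steps by only a constant.

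*Step 1. Construction of the step sizes for* (a).

For $j\ge0$, put

$$\varepsilon_j=\frac1{(j+3)^2},\qquad T_0=\frac1{2L},\qquad h_j=\frac{(1-\varepsilon_j)T_j}\rho,\qquad T_{j+1}=2T_j+h_j.$$

Since $2+1/\rho=\rho$, we have $T_{j+1}/T_j=\rho(1-\varepsilon_j/\rho^2)$. From $\varepsilon_j\le1/9$ and $\sum\varepsilon_j<0.4$, it follows that

$$T_{j+1}\le\rho T_j,\qquad(T_j/T_{j+1})^2\le0.18,\qquad T_j\ge0.93\,\rho^jT_0.\tag{14}$$

For $0<\delta\le1$, define lists $W(j,\delta)$ recursively. The list $W(0,\delta)$ consists of $m=\lceil\delta^{-1/2}\rceil$ steps of size $T_0/m$, which we call short steps. The list $W(j+1,\delta)$ is the concatenation

$$W\big(j,\min\{\varepsilon_j,\tfrac{50}{27}\delta\}\big),\quad h_j,\quad W\big(j,\tfrac23\delta\big).\tag{15}$$

*Step 2. $W(j,\delta)$ has type $(T_j,\delta)$ for every choice of the $\mu_n$.*

By Lemma 5(c), each step of $W(0,\delta)$ has type $(T_0/m,(2m-1)^{-2})$. Start from the last step and attach the preceding steps one at a time, using Lemma 6 with $\lambda=0$. The total defect is at most

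$$\frac1{(2m-1)^2}\sum_{i=1}^m\frac1{i^2}\le\frac{2-1/m}{(2m-1)^2}\le\frac1{m^2}\le\delta.$$

For the induction, apply Lemma 6 to (15) with $A=B=T_j$. The first list has defect at most $\varepsilon_j$, and $h_jT_{j+1}\le(1-\varepsilon_j)T_j^2$. Thus (9) holds. By (14), the new defect is at most

$$\tfrac23\delta+0.18\cdot\tfrac{50}{27}\delta=\delta.$$

*Step 3. $W(k,1)$ contains at most $1303\cdot2^k$ steps.*

Let $M(j,\delta)$ be the number of short steps in $W(j,\delta)$. Define $v_0=1$ and $v_{j+1}=2v_j+(j+3)1.96^j$. We claim that

$$M(j,\delta)\le v_j+1.96^j\delta^{-1/2}.$$

This holds for $j=0$. If it holds for $j$, then (15) gives

$$M(j+1,\delta)\le2v_j+1.96^j\Big(j+3+\big(\sqrt{27/50}+\sqrt{3/2}\big)\delta^{-1/2}\Big).$$

The claim follows because $\sqrt{27/50}+\sqrt{3/2}<1.96$. Moreover,

$$\frac{v_k}{2^k}\le1+\frac12\sum_{j\ge0}(j+3)0.98^j=1301.$$

There are $2^k-1$ other steps, which gives the stated count.

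*Step 4. Estimate* (12) *holds.*

By Lemma 5(c), a step of size $T_0$ has type $(T_0,1)$. Such a step does not increase the distance to any point of $\Gamma$.

If $N\ge1303$, let $k$ be the largest integer with $1303\cdot2^k\le N$. Use $W(k,1)$, preceded by enough steps of size $T_0$ to make $N$ steps in all. Taking $z=P_\Gamma x_1$ in (7), we obtain

$$f(x_{N+1})-f_*\le\frac{R^2}{2T_k}\le\frac{LR^2}{0.93\,(2^k)^p}\le\frac{2606^p}{0.93}\cdot\frac{LR^2}{N^p}.$$

If $N<1303$, use only steps of size $T_0$. The error is then at most $LR^2$, so the same estimate holds.

*Step 5. Part* (b) *holds.*

The list for $k=0$ has type $(h,0)$ by Lemma 5(b). The list for $k+1$ consists of two lists for $k$, separated by a step of size $h\rho^{k-1}$. With $A=B=h\rho^k$ and $\delta=0$, condition (9) is an equality. By induction, the list for $k$ has type $(T,0)$ with $T=h\rho^k$.

For $w=x_{N+1}$ and $z=P_\Gamma x_1$, inequalities (7) and (6) give

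$$R^2\ge2T\big(f(w)-f_*\big)+\|w-z\|^2+T^2s(w)^2\ge4T\big(f(w)-f_*\big).$$

Equality holds for $C=[0,\infty)$, $f(x)=Rx/(2T)$, and $x_1=R$. $\square$

## 4. Lower Bound Theorem

We turn to method (3), which is the algorithm of [2, Theorem 18] with $S=I$ and without the regularization and viscosity terms. In part (a) below, the functional is fixed before the parameters are chosen.

**Theorem 11.** *There is an absolute constant $c>0$ such that the following statements hold for all $L,R>0$.*

(a) *Let $\theta_1\ge\theta_2\ge\dots\ge0$ and $\sum\theta_n\le1$. There are a convex functional $f$ on $C=H=\ell^2$ with $L$-Lipschitz gradient and a point $x_1$ with $\operatorname{dist}(x_1,\Gamma)\le R$ that have the following property. For all sequences $\lambda_n\ge0$ and $\mu_n\in[0,1]$ with $\lambda_n(1-\mu_n)L\le1$, method* (3) *satisfies*

$$f(x_{n+1})-f_*\ge cLR^2\theta_n\qquad\forall n\ge1.\tag{16}$$

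(b) *Conversely, consider any problem* (1) *with $\nabla f$ $L$-Lipschitz on $C$, and let $x_1\in C$ satisfy $\operatorname{dist}(x_1,\Gamma)\le R$. For $\lambda_n\equiv1/(2L)$ and $\mu_n\equiv1$, the errors $f(x_{n+1})-f_*$, $n\ge1$, of method* (3) *are nonincreasing and have sum at most $LR^2$.*

**Remark 12.** Take $\theta_n=1/N$ for $n\le N$ and $\theta_n=0$ afterwards. Then Theorem 11 shows that the optimal worst-case error after $N$ iterations has order exactly $LR^2/N$, both for the last and for the best of $x_2,\dots,x_{N+1}$.

Since (16) holds for every admissible parameter sequence, it covers line searches, self-adaptive rules, random rules, and rules computed from complete knowledge of $f$. When $C=H$ and $\mu_n\equiv1$, scheme (3) coincides with Tseng's method [15] and with the subgradient extragradient method [16]. The lower bound therefore applies to these methods too. We have not optimized the constants $K$ and $c$.

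The proof uses a chain of one-sided Huber functions that are activated at selected long steps. Instances built around selected steps were introduced for gradient descent by Ma and Chen [17]; see [10, Section 2.2] for the Huber chain and its origin. Those instances depend on the step sizes. For scheme (3), a step of size $u$ produces a displacement proportional to $u^2$ in the next coordinate, instead of $u$. This extra factor allows us to place the chains for all step sequences in one weighted orthogonal sum.

*Proof of Theorem 11.* In (a), scaling reduces the problem to $L=R=1$. Write $a_n=\lambda_n\mu_n$ and $b_n=\lambda_n(1-\mu_n)\le1$. In Steps 1–3 we fix a horizon $N$.

*Step 1. Construction of the chains.*

For $e>0$, let

$$\varphi_e(r)=\int_0^r\min\{\max(t,0)/4,\;e\}\,dt.$$

This function is convex and nonnegative, and it vanishes for $r\le0$. Its derivative is $\frac14$-Lipschitz and takes values in $[0,e]$. For $r\ge4e$ we have $\varphi_e'(r)=e$ and $\varphi_e(r)=e(r-2e)$.

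Let $U=2^{48}$ and $\mathcal U=\{U,2U,4U,\dots\}$, so that

$$\sum_{u\in\mathcal U}u^{-1/8}<\tfrac14.\tag{17}$$

An *index* is a tuple $\omega=(u;q_0,\dots,q_{k-1})$, where $u\in\mathcal U$, $k\ge0$, and the $q_i$ are positive integers. For such an index, put $M_i=uq_i/2$ for $i<k$ and $M_k=8uN$. Starting from $D_0=1$ and $F_{-1}=0$, define

$$e_i=\frac{D_i}{10M_i}\quad(i\le k),\qquad F_i=\frac{ue_i}{16},\quad D_{i+1}=\frac{u^2e_i}{20}=\frac{uD_i}{100q_i}\quad(i<k).\tag{18}$$

On $\mathbb R^{2k+2}$, with coordinates ordered as $\xi_0,\eta_0,\dots,\xi_k,\eta_k$, set

$$g_\omega=\sum_{i=0}^k\varphi_{e_i}(\xi_i-\eta_i-F_{i-1})+\sum_{i=0}^{k-1}\varphi_{F_i}(\eta_i-\xi_{i+1}-M_ie_i).\tag{19}$$

We call the terms of the first sum *ramps* and those of the second sum *walls*. They are ordered along the coordinates: ramp $0$, wall $0$, ramp $1$, and so on.

The operator taking consecutive differences has norm at most $2$, so $g_\omega$ is convex with $1$-Lipschitz gradient. Also $g_\omega\ge0=g_\omega(0)$. The initial point for $g_\omega$ is the unit vector with $\xi_0=1$.

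*Step 2. A chain that matches the step sizes has a large final value.*

Suppose that $0=n_0<n_1<\dots<n_k<n_{k+1}=N+1$ and that $\lambda_{n_i}\ge u$ for $1\le i\le k$. Put $b_0=0$ and

$$m_i=b_{n_i}+\sum_{n_i<n<n_{i+1}}(\lambda_n+b_n)\qquad(0\le i\le k).$$

Assume that

$$m_i\le M_i\le m_i+u/2\quad(i<k),\qquad m_k\le M_k.\tag{20}$$

We show that method (3), applied to $g=g_\omega$, satisfies

$$g(x_{N+1})\ge\frac{D_k^2}{20M_k}.\tag{21}$$

Put $z_0=x_1$ and $z_n=x_n-\lambda_n\nabla g(y_n)$ for $n\ge1$. Then $x_{n+1}=z_n-b_n\nabla g(x_{n+1})$ for all $n\ge0$. We prove by induction on $i$ that

$$\text{at }z_{n_i},\quad\xi_i\ge D_i+F_{i-1}\quad\text{and all coordinates after }\xi_i\text{ vanish.}\tag{22}$$

This is true for $i=0$. Assume it for some $i\le k$.

Let $\tilde g$ be obtained from $g$ by deleting all terms after ramp $i$. Run the method for $\tilde g$ from $z_{n_i}$ up to $x_{n_{i+1}}$. Each point $x_n$ or $y_n$ produced in this run equals $z_{n_i}$ minus a nonnegative combination of gradients at these points. The total weight $\tau$ of this combination is at most $m_i$, and it equals $m_i$ at $x_{n_{i+1}}$.

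Everywhere we have $\partial\tilde g/\partial\xi_i\le e_i$ and $\partial\tilde g/\partial\eta_i\ge-e_i$. Hence at every point of the run,

$$\xi_i-\eta_i-F_{i-1}\ge D_i-2m_ie_i\ge8M_ie_i\ge4e_i.\tag{23}$$

It follows that $\partial\tilde g/\partial\eta_i=-e_i$ at all these points, and so $\eta_i=\tau e_i\le M_ie_i$. The later coordinates remain zero. Every deleted term therefore has zero gradient along the run. Since the implicit equations have unique solutions, this is also the run for $g$.

If $i=k$, then (23) gives $g(x_{N+1})\ge e_k(8M_ke_k-2e_k)\ge6M_ke_k^2$, which implies (21).

If $i<k$, put $n=n_{i+1}$. At $x_n$ we have $\eta_i=m_ie_i$ and $\partial g/\partial\eta_i=-e_i$, while all later coordinates and partial derivatives vanish. Let $\hat g$ be the sum of $\tilde g$ and wall $i$, and let $y$ solve

$$y=x_n-a_n\nabla g(x_n)-b_n\nabla\hat g(y).$$

Because $a_n\ge u-1$ and $b_n\le1$, the point $y$ satisfies

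$$\eta_i\ge(m_i+u-1)e_i-F_i,\qquad0\le\xi_{i+1}\le F_i,$$

and its later coordinates vanish. All terms after wall $i$ thus have zero gradient at $y$, and $y=y_n$. By (20) and $u\ge8$, the argument of wall $i$ at $y_n$ is at least

$$(u/2-1)e_i-2F_i\ge\tfrac38ue_i-2F_i=4F_i.$$

Consequently $\partial g/\partial\xi_{i+1}=-F_i$ at $y_n$. At $z_n$ we obtain

$$\xi_{i+1}=\lambda_nF_i\ge uF_i\ge D_{i+1}+F_i,$$

and the later coordinates vanish. This is (22) for $i+1$, so (21) is proved.

*Step 3. Every step sequence is matched by a chain of sufficient weight.*

Give the index $\omega$ the weight

$$w_\omega=u^{-1/2}\prod_{i<k}\frac1{4q_i^2}.$$

Since $\sum_{q\ge1}1/(4q^2)<1/2$, inequality (17) gives $\sum_\omega w_\omega\le1$. Put $c_0=U^{-3/2}/160$. We claim that every admissible parameter sequence has an index satisfying the hypotheses of Step 2 and

$$w_\omega\frac{D_k^2}{20M_k}\ge\frac{c_0}N.\tag{24}$$

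Let $\Lambda=\sum_{n\le N}\lambda_n$. If $\Lambda\le2UN$, take $u=U$ and $k=0$. Then $m_0\le\Lambda+N\le M_0$, and (24) is an equality.

Suppose that $\Lambda>2UN$. Let $u_0\in\mathcal U$ be the largest element not exceeding $\Lambda/(2N)$. The steps smaller than $u_0$ contribute at most $\Lambda/2$ to $\Lambda$. If $k(u)$ counts the indices $n\le N$ with $u\le\lambda_n<2u$, then

$$\sum_{u\in\mathcal U,\ u\ge u_0}2u\,k(u)\ge\Lambda/2.$$

By (17), some $u\ge u_0$ satisfies $u\,k(u)\ge u^{-1/8}\Lambda$. Fix this $u$, put $k=k(u)\ge1$, and let $n_1<\dots<n_k$ be the corresponding indices.

For $i<k$, choose $q_i=\lfloor2m_i/u\rfloor+1$. Since $\sum_im_i\le\Lambda+N\le2\Lambda\le8uN$, condition (20) holds. Furthermore,

$$\sum_{i<k}q_i\le k+4\Lambda/u\le5ku^{1/8}.$$

The arithmetic-geometric mean inequality and (18) now give

$$w_\omega D_k^2=u^{-1/2}\prod_{i<k}\frac{u^2}{4\cdot10^4q_i^4}\ge u^{-1/2}\left(\frac{u^{3/2}}{2.5\cdot10^7}\right)^k\ge\frac u{2.5\cdot10^7}.$$

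The last inequality holds because $k\ge1$ and the base exceeds $1$. Dividing by $20M_k=160uN$ gives at least $1/(4\cdot10^9N)$, which proves (24).

*Step 4. One functional works for all parameters and all $n$.*

For $j\ge0$, put $N_j=2^{j+1}$ and $v_j=2^{j-1}\theta_{2^j}$. Monotonicity of $\theta_n$ implies $\sum v_j\le\sum\theta_n\le1$. The case $\theta_1=0$ is trivial, so assume $\theta_1>0$ and discard those $j$ with $v_j=0$.

Let $g_{j,\omega}$ be the chain (19) for the horizon $N_j$, and put $r_{j,\omega}=\sqrt{v_jw_\omega}$. The Hilbert sum of the countably many spaces of these chains is isometric to $\ell^2$. On it, define

$$f(x)=\sum_{j,\omega}r_{j,\omega}^2\,g_{j,\omega}\big(x^{j,\omega}/r_{j,\omega}\big).$$

Each summand is convex and nonnegative, vanishes at $0$, and has $1$-Lipschitz gradient in its own variables. Thus $0\le f(x)\le\|x\|^2/2$, and $f$ is convex and Fréchet differentiable with $1$-Lipschitz gradient. Also $0\in\Gamma$ and $f_*=0$.

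Let the component $x_1^{j,\omega}$ be $r_{j,\omega}$ times the initial point from Step 1. Then $\|x_1\|\le1$. For any given parameter sequence, (3) acts separately on the components. Each component is $r_{j,\omega}$ times the corresponding run for $g_{j,\omega}$.

Let $2^j\le n<2^{j+1}$ and $\theta_n>0$. Extend the first $n$ steps to $N_j$ steps by steps of size zero, which leave the iterate unchanged. Steps 2 and 3 give

$$f(x_{n+1})\ge\frac{v_jc_0}{N_j}=\frac{c_0}4\theta_{2^j}\ge\frac{c_0}4\theta_n.$$

This proves (a).

*Step 5. Part* (b) *holds.*

This part is a standard estimate. Let $\lambda=1/(2L)$. Nonexpansiveness of $P_C$ gives $\|x_{n+1}-y_n\|\le\frac12\|x_n-y_n\|$, and hence $\|x_{n+1}-y_n\|\le\|x_{n+1}-x_n\|$. For $z\in C$, the projection inequality, convexity, and the descent lemma yield

$$\begin{aligned}
\|x_n-z\|^2-\|x_{n+1}-z\|^2&\ge\|x_{n+1}-x_n\|^2+2\lambda\langle\nabla f(y_n),x_{n+1}-z\rangle\\
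&\ge\|x_{n+1}-x_n\|^2-\tfrac12\|x_{n+1}-y_n\|^2+\frac{f(x_{n+1})-f(z)}L\\
&\ge\frac{f(x_{n+1})-f(z)}L.
\end{aligned}$$

Taking $z=x_n$ proves monotonicity. Taking $z=P_\Gamma x_1$ and summing proves the bound on the sum. $\square$

## 5. Weak Convergence Theorem

We return to the common solution problem of [2]. In view of Theorem 11, we replace the extragradient step by the lists of Section 3.

In this section and the next, $\nabla f$ is $L$-Lipschitz on $C$, the mapping $S$ is uniformly continuous and as in Definition 3, and $\Omega=\operatorname{Fix}(S)\cap\Gamma$ is nonempty. Neither $C$ nor $\Omega$ has to be bounded. Fix $\beta\in(0,1-\kappa)$ and positive integers $l_n$ such that

$$\zeta_n:=\gamma_{l_n}+\gamma_{l_n+1}+c_{l_n}+c_{l_n+1}\quad\text{satisfies}\quad\sum\zeta_n<\infty.\tag{25}$$

Such integers always exist. Under the summability assumptions of [2, Theorem 18], one can take $l_n=n$.

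Construct $W(n,1)$ and $T_n$ as in Section 3, with $2L$ in place of $L$. Given $x_1\in C$, $v\in H$, and $\alpha_n\in[0,L]$, perform the following two operations in round $n$.

1. Starting from $x_n$, apply relaxed steps with the sizes $W(n,1)$ and arbitrary relaxation parameters to the functional $f+\frac{\alpha_n}2\|\cdot-v\|^2$. Call the final point $t_n$.
2. Set
$$x_{n+1}=(1-\beta)t_n+\frac\beta2\big(S^{l_n}t_n+S^{l_n+1}t_n\big).\tag{26}$$

Let $N_n$ be the number of relaxed steps in the first $n$ rounds. This count does not include evaluations of $S$, and the rates below concern the objective values only. The proof of Theorem 9 gives $N_n\le2606\cdot2^n$. By (14), the sequence $N_n^p/T_n$ is therefore bounded.

**Theorem 13.** *Under the assumptions of this section, let $\alpha_n\equiv0$. Then $\{x_n\}$ and $\{t_n\}$ converge weakly to the same point of $\Omega$, and*

$$\sum_{n=1}^\infty N_n^p\big(f(t_n)-f_*\big)<\infty.$$

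*Proof.* The first step below does not depend on $\alpha_n$ and will be used again in Section 6.

*Step 1. An estimate for the fixed point operation.*

For $z\in\operatorname{Fix}(S)$ and $t\in C$, inequality (4) gives

$$\|(1-\beta)t+\beta S^lt-z\|^2\le(1+\gamma_l)\|t-z\|^2+c_l-\beta(1-\beta-\kappa)\|t-S^lt\|^2.$$

Averaging over $l=l_n$ and $l=l_n+1$ and using convexity of the squared norm, we get

$$\|x_{n+1}-z\|^2\le(1+\zeta_n)\|t_n-z\|^2+\zeta_n-d_n,\tag{27}$$

where

$$d_n=\tfrac12\beta(1-\beta-\kappa)\big(\|t_n-S^{l_n}t_n\|^2+\|t_n-S^{l_n+1}t_n\|^2\big).$$

Suppose that $d_n\to0$ and $f(t_n)\to f_*$ along a subsequence. Along it, uniform continuity gives

$$\|t_n-St_n\|\le\|t_n-S^{l_n+1}t_n\|+\|S(S^{l_n}t_n)-St_n\|\to0,$$

and then $\|t_n-S^lt_n\|\to0$ for each fixed $l$. By Lemma 7 and weak lower semicontinuity of $f$, every weak cluster point of this subsequence lies in $\Omega$.

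*Step 2. The sequences converge weakly.*

The pair $(x_n,t_n)$ has type $(T_n,1)$. Combining (7) and (27), we obtain for every $z\in\Omega$

$$\|x_{n+1}-z\|^2\le(1+\zeta_n)\|x_n-z\|^2+\zeta_n-d_n-2T_n\big(f(t_n)-f_*\big).$$

By Lemma 8(a), $\lim\|x_n-z\|$ exists, $\sum d_n<\infty$, and $\sum T_n(f(t_n)-f_*)<\infty$. The last assertion gives the stated rate.

Since $d_n\to0$, formula (26) gives $\|x_{n+1}-t_n\|\to0$. By Step 1, all weak cluster points of $\{x_n\}$ lie in $\Omega$. Opial's lemma [18] now gives weak convergence of $\{x_n\}$ to a point of $\Omega$, and $\{t_n\}$ has the same weak limit. $\square$

## 6. Strong Convergence Theorem

Regularization makes the same scheme converge strongly. It does not require the projections onto auxiliary sets used in [2, Theorem 20].

**Theorem 14.** *Under the assumptions of Section 5, let $\alpha_n=\tau_n/T_n$, where $0<\tau_n\le1/4$, $\tau_n\to0$, and $\sum\tau_n=\infty$. Then $\{x_n\}$ and $\{t_n\}$ converge strongly to $q=P_\Omega v$, and*

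$$f(t_n)-f_*=o(N_n^{-p}).$$

*Proof.* The point $q$ is well defined by Lemma 7. Since $T_n\ge1/(4L)$, we have $\alpha_n\le L$. The regularized functional thus has $2L$-Lipschitz gradient, and $(x_n,t_n)$ has type $(T_n,1)$ with respect to it.

*Step 1. The sequences are bounded and $f(t_n)\to f_*$.*

Put $r_n=\langle v-q,t_n-q\rangle$. Inequality (7) with $z=q$ becomes

$$(1+\tau_n)\|t_n-q\|^2+2T_n\big(f(t_n)-f_*\big)\le\|x_n-q\|^2+2\tau_nr_n.\tag{28}$$

If $\|t_n-q\|\ge2\|v-q\|$, then $2r_n\le\|t_n-q\|^2$, and (28) gives $\|t_n-q\|\le\|x_n-q\|$. In all cases, therefore,

$$\|t_n-q\|^2\le A_n:=\max\{\|x_n-q\|^2,\,4\|v-q\|^2\}.$$

By (27), $A_{n+1}\le(1+\zeta_n)A_n+\zeta_n$. Lemma 8(a) shows that both sequences are bounded. Since $T_n\to\infty$, inequality (28) implies $f(t_n)\to f_*$.

*Step 2. $x_n\to q$.*

Put $\sigma_n=\tau_n/(1+\tau_n)$ and $B_n=2r_n-d_n/\sigma_n$. By (27), (28), and Step 1, there is a constant $M$ such that

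$$\|x_{n+1}-q\|^2\le(1-\sigma_n)\|x_n-q\|^2+\sigma_nB_n+M\zeta_n.$$

We check that $\limsup B_n\le0$ by a subsequence argument of the kind used in [19]. Otherwise there are $\varepsilon>0$ and a subsequence along which $B_n\ge\varepsilon$ and $t_n\rightharpoonup w$. Along it, $d_n\le2\sigma_nr_n\to0$. Step 1 of the proof of Theorem 13 gives $w\in\Omega$. Then $r_n\to\langle v-q,w-q\rangle\le0$, which contradicts $2r_n\ge\varepsilon$. Lemma 8(b) now yields $x_n\to q$.

*Step 3. $t_n\to q$ and the rate holds.*

The right side of (28) tends to zero. Hence $t_n\to q$ and $T_n(f(t_n)-f_*)\to0$. Since $N_n^p/T_n$ is bounded, the rate follows. $\square$

## References

[1] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[2] L.-C. Ceng, Q. H. Ansari, and C.-F. Wen, "Implicit relaxed and hybrid methods with regularization for minimization problems and asymptotically strict pseudocontractive mappings in the intermediate sense," *Abstract and Applied Analysis*, 2013.

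[3] D. R. Sahu, H.-K. Xu, and J.-C. Yao, "Asymptotically strict pseudocontractive mappings in the intermediate sense," *Nonlinear Analysis*, vol. 70, pp. 3502–3511, 2009.

[4] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization," arXiv:2309.16530.

[5] B. Grimmer, K. Shu, and A. L. Wang, "Accelerated gradient descent via long steps," arXiv:2309.09961.

[6] B. Grimmer, K. Shu, and A. L. Wang, "Composing optimized stepsize schedules for gradient descent," arXiv:2410.16249.

[7] Z. Zhang and R. Jiang, "Accelerated gradient descent by concatenation of stepsize schedules," arXiv:2410.12395.

[8] J. Bok and J. M. Altschuler, "Accelerating proximal gradient descent via silver stepsizes," arXiv:2412.05497.

[9] B. Wang, S. Ma, J. Yang, and D. Zhou, "Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum," arXiv:2410.08890.

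[10] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," arXiv:2609.09152.

[11] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100.

[12] Divilkovskiy, "Adaptive gradient descent breaks the silver rate," arXiv:2612.38130.

[13] Y. Drori, "On the properties of convex functions over open sets," *Journal of Convex Analysis*, vol. 27, 2020.

[14] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[15] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM Journal on Control and Optimization*, vol. 38, pp. 431–446, 2000.

[16] Y. Censor, A. Gibali, and S. Reich, "The subgradient extragradient method for solving variational inequalities in Hilbert space," *Journal of Optimization Theory and Applications*, vol. 148, pp. 318–335, 2011.

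[17] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418.

[18] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[19] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.
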